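# A Sharp Stability Threshold for Random Convolutional and Graph Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional and graph recurrent networks apply the same weights at every site and every time step, often on domains much larger than their width. We determine when a wide network with Gaussian weights forgets its initial state, uniformly over initial states, low-dimensional inputs and the size of the domain. For a convolution, the critical gain is $e^{-h/2}$, where $h$ is the order-$1/2$ Rényi entropy rate of the random walk generated by the filter. It equals $1$ for images of all sizes, where operator-norm bounds stop at $1/2$. It equals $1/\sqrt q$ on the $q$-ary tree, where a continuum of equilibria appears above it. For message passing with mean aggregation, one draw of the weights is stable on all graphs at once, for any fixed gain below $1$. We also identify the optimal rate of forgetting.

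## 1. Introduction

Equilibrium models for vision (Bai et al., 2020), implicit graph networks (Gu et al., 2020) and reservoirs on graphs and trees (Gallicchio & Micheli, 2010; 2013) iterate a single layer whose weights are shared across sites. Their output is well defined only if the iteration forgets where it started. The same weights are run on inputs of many sizes, so a guarantee should not depend on the size.

Consider Gaussian weights with variance $g^2$ divided by the fan-in. On images, linearization suggests stability up to $g=1$. The usual sufficient condition, that the layer have operator norm below one, certifies only $g<1/2$. Wainrib & Galtier (2016) discuss this gap for a network with one site, and the same gap separates the necessary and the sufficient conditions for graph reservoirs (Tortorella et al., 2022).

Weight sharing adds a separate difficulty. The number of random weights stays fixed, while the state and the input grow with the domain. Infinite-width calculations fix the domain first and cannot see this effect.

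We show that the effect is real and compute it exactly. Each domain has a number $\kappa$, defined by a random walk, and the network is stable if and only if $g\kappa<1$. For images $\kappa=1$, so their size costs nothing. For trees $\kappa>1$, and stability is lost strictly before $g=1$. To our knowledge, no sharp threshold uniform in the domain size was known for nonlinear convolutional or graph networks.

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 state the results for convolutional and graph networks, and Section 6 lists what remains open. Appendix A contains the supporting lemmas and Appendix B proves the theorems.

## 2. Literature Review

**Stability of Recurrent and Implicit Networks.** The norm condition goes back to Jaeger (2001). For deterministic weights it cannot be replaced by a spectral radius condition (Yildiz et al., 2012). For random weights, Zhang et al. (2012) prove contraction for a fixed pair of states. Wainrib & Galtier (2016) and Agarwala & Schoenholz (2022) study local stability under mean-field or freeness assumptions. Monotonicity (Winston & Kolter, 2020) gives a unique equilibrium, though not convergence of the plain iteration. For Gaussian weights it requires $g\le 1/\sqrt2$.

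**Theoretical Study of Weight Sharing.** Sedghi et al. (2019) compute the singular values of periodic convolutions. Qian & Klabjan (2021) bound a random convolutional layer by summing the norms of its channel matrices over the filter taps. We use this type of bound for the first few time steps. Xiao et al. (2018) develop a mean-field theory with fixed image size and fresh weights in each layer. On graphs, Tortorella et al. (2022) give a sufficient condition based on the norm of the weights and a necessary one based on their spectral radius. The Perron–Frobenius condition of Gu et al. (2020) requires a gain that vanishes as the width grows.

**Gaussian Comparison.** Our proofs need a version of the inequality of Gordon (1985) for several vectors at once. Two recent preprints give matrix versions, with convexity (arXiv:2612.44434) and without it (arXiv:2612.20278). We prove the form we need, in which the Gram matrix of the dual variables is not prescribed. The proof uses known spin-glass ideas: the identities of Ghirlanda & Guerra (1998), the symmetry of perturbed overlap matrices (Panchenko, 2018), adaptive interpolation (Barbier & Macris, 2019), and concentration at a penalized maximum (Mourrat, 2021).

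## 3. Preliminaries and Notations

Let $N$ be the number of channels. For vectors of any length, put $\langle u,v\rangle=u^\top v/N$ and $|u|=\langle u,u\rangle^{1/2}$. We write $\|\cdot\|$ for the operator norm, $\circ$ for the entrywise product, and $[n]=\{1,\dots,n\}$.

A state on a set of sites $V$ is a map $x:V\to[-1,1]^N$, with $\|x\|_\infty=\sup_{p}|x(p)|$. The network evolves by

$$x_{t+1}(p)=\phi\big(g\,(\mathcal Wx_t)(p)+b_{t+1}(p)\big),\qquad b_{t+1}(p)\in\mathcal B. \tag{1}$$

Here $g>0$ is the gain, $\phi$ acts entrywise, and the linear map $\mathcal W$ is built from $N\times N$ matrices $W_1,\dots,W_q$. We assume throughout that

1. $|\phi|\le1$, $|\phi'|\le 1$, and $\phi'$ is $L$-Lipschitz for some $L\ge1$;
2. the entries of $W_1,\dots,W_q$ are independent $\mathcal N(0,1/N)$;
3. $\mathcal B\subset\mathbb R^N$ does not depend on these matrices, spans a subspace of dimension $d$, and satisfies $|b|\le R$ for all $b\in\mathcal B$.

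The network is *centered* if also $\phi(0)=0$, $\phi'(0)=1$ and $0\in\mathcal B$. The standard example is $\phi=\tanh$ with $b_t(p)$ a linear function of a bounded input patch. The number $d$ counts input features at one site, and inputs may vary arbitrarily across sites and times.

We measure sensitivity by

$$\mathrm{Lip}_t=\sup\frac{\|x_t-x_t'\|_\infty}{\|x_0-x_0'\|_\infty}.$$

The supremum is over all input sequences and all pairs of distinct initial states driven by the same input. These may be chosen after seeing the weights. The model is **stable** if there are $C<\infty$ and $r<1$, independent of $N$, such that $\mathrm{Lip}_t\le Cr^t$ for all $t$ with probability tending to one as $N\to\infty$. A family of domains is treated by taking $V$ to be their disjoint union.

The bound $\mathrm{Lip}_t\le Cr^t$ implies that each left-infinite input has exactly one compatible trajectory, which is the echo state property. Each static input has exactly one equilibrium, and the iteration converges to it. If two static inputs agree within $t$ steps of a site, their equilibria differ there by at most $2Cr^t$.

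## 4. Stability of Convolutional Networks

A convolution with $q$ taps is given by injective, possibly partial, maps $\pi_1,\dots,\pi_q$ from $V$ to $V$, and variances $a_j>0$ with $\sum_ja_j=1$:

$$(\mathcal Wx)(p)=\sum_{j=1}^q\sqrt{a_j}\,W_j\,x(\pi_jp). \tag{2}$$

Undefined terms are omitted. This covers zero padding, wrap-around padding, group convolutions and recursive networks on ordered trees.

The filter defines a random walk with kernel $\mu(p,p')=\sum_{j:\pi_jp=p'}a_j$. Put

$$\Lambda_t=\sup_{o\in V}\sum_{p}\sqrt{\mu^t(o,p)},\qquad \kappa=\lim_{t\to\infty}\Lambda_t^{1/t}. \tag{3}$$

Subadditivity of the square root gives $\Lambda_{s+t}\le\Lambda_s\Lambda_t$. Hence the limit exists and $\Lambda_t\ge\kappa^t$. On a group, $2\log\kappa$ is the asymptotic Rényi entropy of order $1/2$ (Golubeva et al., 2024).

### 4.1 The Threshold on a General Domain

**Theorem 1.** *Consider the network (1)–(2) under assumptions 1–3.*

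*(a) Let $g\kappa<r<1$. There are $C,c,N_0>0$, depending only on $g,r,q,L,R$ and the sequence $(\Lambda_t)$, such that for $N\ge N_0$ and $d\le cN$, with probability at least $1-e^{-cN}$,*

$$\mathrm{Lip}_t\le Cr^t\qquad\text{for all }t\ge0.$$

*(b) Let the network be centered. For every $g>0$, $\epsilon>0$ and fixed $t$, with probability tending to one, $\mathrm{Lip}_t\ge(1-\epsilon)(g\kappa)^t$.*

*In particular, a centered network with $d=o(N)$ is stable if and only if $g\kappa<1$, and the infimum of the achievable rates is then $g\kappa$.*

The table gives examples. Its last three rows take $a_j=1/q$.

| Domain | Critical gain $1/\kappa$ |
|---|---|
| Images of all sizes, fixed filter shape, either padding | $1$ |
| One finite group | $1$ |
| Rooted $q$-ary tree | $1/\sqrt q$ |
| All finite groups with $q$ marked elements | $1/\sqrt q$ |
| $q$-regular tree, one tap per edge color, $q\ge3$ | $\sqrt{(q-1)/(q^2-3q+3)}$ |

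In the first two rows the walk reaches polynomially many sites in $t$ steps, so $1\le\Lambda_t\le\mathrm{poly}(t)$. In the next two, all $q^t$ paths can have distinct endpoints; for groups this holds because free groups are residually finite. In the last row the walk is uniform on spheres. Thus $\Lambda_t^2$ equals $\mathbb E(q-1)^{D_t}$ up to a polynomial factor, where $D_t$ is the distance from the start. This expectation has growth rate $\frac{(q-1)^2}{q}+\frac1{q(q-1)}$.

The second and fourth rows show that the limits of large width and large domain need not commute.

### 4.2 Failure at Fixed Width

Part (b) rules out bounds that are uniform in the width. In the main examples, a single wide centered network already fails. On wrap-around images, $\mathcal W$ acts on spatially constant states as one Gaussian matrix. Its spectral radius is at least $1-o(1)$ by the circular law (Tao & Vu, 2010), so $\mathrm{Lip}_t$ grows exponentially in $t$ when $g>1$. On trees, uniqueness itself is lost.

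**Theorem 2.** *Let $V$ be the set of finite words over $[q]$, with $q\ge2$, $\pi_jp=pj$ and $a_j=1/q$. Let the network be centered and $g>1/\sqrt q$. With probability tending to one, every vector in some neighborhood of $0\in\mathbb R^N$ is the value at the root of an equilibrium with zero input.*

By Theorem 1 the equilibrium is unique, with high probability, when $g<1/\sqrt q$. The boundary $qg^2=1$ has the same form as the threshold of Kesten & Stigum (1966).

### 4.3 Proof Outline

The weights are reused, so no layer is independent of its input. Instead we unroll $T$ steps behind one site and regard the states and their derivatives as a solution of finitely many equations involving the same Gaussian matrices.

Lemma 1 lets us compare the pre-activations with independent Gaussian vectors. An adversary can deviate from these vectors only by drawing on deviations made at earlier times. We give a deviation at site $p$, made $t$ steps earlier, the weight $g^t\sqrt{\mu^t(o,p)}$. With these weights the total deviation cannot grow, and the initial state has total weight at most $g^T\Lambda_T$. This is small when $g\kappa<1$.

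The unrolled computations have bounded size, whatever the size of $V$. A finite net therefore handles all sites and all times at once.

## 5. Stability of Graph Networks

In message passing, all neighbors share one matrix $W=W_1$:

$$(\mathcal Wx)(p)=W\sum_{p'}A(p,p')\,x(p'). \tag{4}$$

Here $A\ge0$ has bounded row sums and finitely many nonzero entries in each row. The degrees need not be bounded. For this model, put

$$\Lambda_t=\sup_o\sum_pA^t(o,p),\qquad \kappa=\lim_{t\to\infty}\Lambda_t^{1/t}.$$

**Theorem 3.** *Under assumptions 1–3, all conclusions of Theorem 1 hold for the network (1), (4), with these $\Lambda_t$ and $\kappa$ and with $q=1$. If the network is centered and $g\kappa>1$, then with probability tending to one $\mathrm{Lip}_t$ grows exponentially in $t$.*

For one finite graph, $\kappa$ is the spectral radius of $A$. The spectral radius condition is therefore sufficient for wide Gaussian graph reservoirs, which closes the factor-two gap to the norm condition.

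For mean aggregation, $\Lambda_t=1$ on every graph. One draw of $W$ with $g<1$ is then stable on all graphs simultaneously, including graphs built after seeing $W$. For sum aggregation on all graphs of maximum degree $\Delta$, the critical gain is $1/\Delta$.

## 6. Discussion and Future Work

We have found the stability threshold and the forgetting rate of wide Gaussian networks with shared weights. Both depend on the domain through a single number.

Our constants are not optimized, and the required width is large near the threshold. The proofs use Gaussian weights and a bounded, smooth activation, so they do not cover ReLU or sparse filters. Above the threshold, we prove failure at fixed width for wrap-around images, rooted trees and message passing. For other convolutions we prove only that no width-independent bound holds, and the stronger statement is open.

## Appendix A. Supporting Lemmas

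We use Gaussian integration by parts, Gaussian concentration for Lipschitz functions, and the standard bound $\mathbb P(\|W_j\|>3)\le e^{-N/2}$.

### A.1 A Comparison Inequality

Let $W=[W_1\ \cdots\ W_q]\in\mathbb R^{N\times qN}$. For a matrix $X$ with columns $X_1,\dots,X_m$, write $\Gamma(X)=(\langle X_i,X_l\rangle)_{i,l}$.

**Lemma 1.** *For all $q,m\in\mathbb N$ and $D,\zeta>0$ there are $\tau>0$ and $N_0$ such that the following holds for $N\ge N_0$. Let $w\in[0,D]^m$, $\Gamma\succeq0$ and $\mathcal P=\{P\succeq0:P_{ii}\le w_i^2\text{ for all }i\}$. Let $\mathcal S$ be a nonempty deterministic set of pairs $(X,Y)\in\mathbb R^{qN\times m}\times\mathbb R^{N\times m}$ with $|X_i|,|Y_i|\le D$ and $\max_{i,l}|\Gamma(X)_{il}-\Gamma_{il}|\le\tau$. Then*

$$\mathbb E\inf_{\mathcal S}\sum_iw_i|Y_i-WX_i|\ \ge\ \inf_{P\in\mathcal P}\mathbb E\inf_{\mathcal S}\sum_i\Big(w_i|Y_i-Z_i|-\langle X_i,H_i\rangle\Big)-\zeta. \tag{5}$$

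*Here $Z\in\mathbb R^{N\times m}$ and $H\in\mathbb R^{qN\times m}$ are independent, with i.i.d. rows $\mathcal N(0,\Gamma)$ and $\mathcal N(0,P)$ respectively.*

**Proof.** *Step 1: reduction.* Write $X=\sqrt N\,O\,\Gamma(X)^{1/2}$ with $O^\top O=I_m$, and replace $X$ by $\sqrt N\,O\,\Gamma^{1/2}$. Then replace $\mathcal S$ by a fine net contained in it. The square root is uniformly continuous on bounded sets, $\mathbb E\|W\|\le1+\sqrt q$, and $\mathbb E|H_i|\le D$. So for small $\tau$ and a fine enough net, each side of (5) changes by at most $\zeta/4$.

We may thus assume that $\Gamma(X)=\Gamma$ on $\mathcal S$ and that $\mathcal S$ has at most $e^{D_1N}$ elements, where $D_1=D_1(q,m,D,\zeta)$. It remains to prove (5) with error $\zeta/2$.

*Step 2: interpolation.* Fix $\beta,\epsilon>0$. Below, the terms $O(\cdot)$ and $o(1)$ depend only on $q,m,D,\zeta,\beta,\epsilon$. For $t\in[0,1]$ and $s=(X,Y)$, put

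$$M(s)=\sqrt t\,WX+\sqrt{1-t}\,Z,\qquad \Xi=Y-M(s),\qquad U_i=\frac{w_i\Xi_i}{\sqrt{\epsilon^2+|\Xi_i|^2}},\qquad Q(s)=\Gamma(U).$$

Note that $Q(s)\in\mathcal P$. Define the antisymmetric overlaps

$$\omega_{il}(s,s')=\langle X_i,X_l'\rangle-\langle X_l,X_i'\rangle .$$

Let $k$ range over the $2m^2$ kernels $\omega_{il}$ and $\omega_{il}^2$. Each vanishes on the diagonal and has the form $k(s,s')=f_k(s)\cdot f_k'(s')$, with feature vectors whose Euclidean norms are bounded in terms of $D$. For $\omega_{il}$, take $(X_i,-X_l)/\sqrt N$ and $(X_l,X_i)/\sqrt N$. For its square, take their tensor squares.

Let the $\xi_k$ be independent standard Gaussian vectors. Let $\mathcal O(s)\in\mathbb R^{3m^2}$ list the entries of $Q(s)$ and the numbers $\mathcal O_k(s)=\xi_k\cdot f_k(s)/\sqrt N$. Define

$$\mathcal H(s)=-\sum_iw_i\sqrt{\epsilon^2+|\Xi_i|^2}+\sum_i\langle X_i,H_i\rangle+\frac{\epsilon}{\sqrt N}\sum_k\xi_k\cdot f_k'(s)+\theta\cdot \mathcal O(s),$$

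$$F=\frac1{\beta N}\log\sum_{s\in\mathcal S}e^{\beta N\mathcal H(s)},\qquad\Phi(t,P,\theta)=\mathbb EF,$$

$$\Psi(t)=\max_{P\in(1-t)\mathcal P,\ \theta\in\mathbb R^{3m^2}}\big\{\Phi(t,P,\theta)-N^{1/6}\|\theta\|_2^2\big\}.$$

The bound on the size of $\mathcal S$ gives $\mathbb E\max_s\|\mathcal O(s)\|_2=O(1)$, so $\Phi$ is $O(1)$-Lipschitz in $\theta$. Hence the maximum is attained, every maximizer has $\|\theta\|_2=O(N^{-1/6})$, and $\Psi$ is continuous. For $\|\theta\|_2\le1$, $F$ is an $O(N^{-1/2})$-Lipschitz function of the underlying standard Gaussians. Therefore $\mathbb E|F-\Phi|=O(N^{-1/2})$.

Fix $t\in(0,1)$ and a maximizer $(P,\theta)$. Given the Gaussians, draw $s^1,s^2,s^3$ independently with probabilities proportional to $e^{\beta N\mathcal H}$. Let $\mathbf E$ average over both sources of randomness. Superscripts refer to these samples.

*Step 3: the observables concentrate.* Fix a coordinate $n$, and put $\bar{\mathcal O}=\mathbf E\mathcal O_n$ and $h=N^{-1/3}$. The first-order condition gives $\bar{\mathcal O}=2N^{1/6}\theta_n$. Maximality then gives

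$$\Phi(t,P,\theta\pm he_n)-\Phi(t,P,\theta)\mp h\bar{\mathcal O}\le N^{1/6}h^2=N^{-1/2}.$$

By Jensen's inequality, the average of $h|\mathcal O_n-\bar{\mathcal O}|$ given the Gaussians is at most

$$\frac{\log2}{\beta N}+\max_\pm\big\{F(\theta\pm he_n)-F(\theta)\mp h\bar{\mathcal O}\big\}.$$

Taking expectations and using the concentration of $F$, we get

$$\mathbf E|\mathcal O_n-\mathbf E\mathcal O_n|=O(N^{-1/6}). \tag{6}$$

*Step 4: the antisymmetric overlaps vanish.* For bounded deterministic $\chi=\chi(s^1,s^2)$, integration by parts in $\xi_k$ gives

$$\mathbf E[\chi\,\mathcal O_k(s^1)]=\beta\epsilon\,\mathbf E[\chi\,(k^{12}-2k^{13})]+O(N^{-1/6}).$$

Take $\chi=1$ and $\chi=k^{12}$, and compare the two identities using (6). This yields

$$2\,\mathbf E[k^{12}k^{13}]=\mathbf E(k^{12})^2+(\mathbf Ek^{12})^2+o(1). \tag{7}$$

Fix $i,l$ and let $x=\omega_{il}^{12}$, $y=\omega_{il}^{23}$, $z=\omega_{il}^{31}$. Antisymmetry gives $\mathbf Ex=0$. So (7) for $k=\omega_{il}$ implies

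$$\mathbf E(x+y+z)^2=3\,\mathbf Ex^2+6\,\mathbf Exz=o(1).$$

Next, (7) for $k=\omega_{il}^2$ implies

$$3(\mathbf Ex^2)^2=\mathbf E\big[2(x^2y^2+y^2z^2+z^2x^2)-x^4-y^4-z^4\big]+o(1).$$

The bracket equals $(x+y+z)(-x+y+z)(x-y+z)(x+y-z)$, and $x,y,z$ are bounded. Hence

$$\mathbf E(\omega_{il}^{12})^2=o(1). \tag{8}$$

*Step 5: monotonicity.* Put $\Delta_{il}=\Gamma_{il}-\langle X_i^1,X_l^2\rangle$. For row indices $n,n'$,

$$\mathbb E\big[\partial_tM_{ni}(s)\,M_{n'l}(s')\big]=\tfrac12\mathbf 1_{n=n'}\big(\langle X_i,X_l'\rangle-\Gamma_{il}\big).$$

This vanishes when $s=s'$. With respect to $\langle\cdot,\cdot\rangle$, the gradient of $\mathcal H(s)$ in the column $M_i(s)$ is $U_i+O(N^{-1/6})$. Integration by parts therefore gives

$$\partial_t\Phi=\frac\beta2\,\mathbf E\sum_{i,l}\langle U_i^1,U_l^2\rangle\Delta_{il}+o(1).$$

Let $\bar Q=\mathbf EQ(s^1)\in\mathcal P$. Another integration by parts gives

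$$\frac{d}{du}\Phi(t,P+u\bar Q,\theta)\Big|_{u=0+}=\frac\beta2\,\mathbf E\sum_{i,l}\bar Q_{il}\Delta_{il}.$$

We have $\Delta=\Delta^+-\omega^{12}/2$, where $\Delta^+=\frac12\Gamma(X^1-X^2)\succeq0$. By (8), both formulas hold with $\Delta^+$ in place of $\Delta$, up to $o(1)$. Positivity gives

$$\sum_{i,l}\langle U_i^1,U_l^2\rangle\Delta_{il}^+\le\frac12\sum_{i,l}\big(Q(s^1)+Q(s^2)\big)_{il}\Delta_{il}^+.$$

By (6), we may replace $Q(s^1)$ and $Q(s^2)$ by $\bar Q$ inside $\mathbf E$ at a cost of $o(1)$.

It follows that $u\mapsto\Phi(t-u,P+u\bar Q,\theta)$ has right derivative at least $-o(1)$ at zero. Since $P+u\bar Q\in(1-t+u)\mathcal P$,

$$\liminf_{u\downarrow0}\frac{\Psi(t-u)-\Psi(t)}u\ge-o(1)$$

uniformly in $t\in(0,1)$. As $\Psi$ is continuous, $\Psi(1)\le\Psi(0)+o(1)$.

*Step 6: endpoints.* Let $E_1$ be the left side of (5), and $E_0$ the infimum over $P$ on its right side. At $t=1$, take $\theta=0$ and keep only the pair that minimizes $\sum_iw_i|Y_i-WX_i|$. This pair is independent of the $\xi_k$, so $\Psi(1)\ge-E_1-mD\epsilon$.

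At $t=0$, bound the sum by the number of terms times the largest term. This gives $\Psi(0)\le-E_0+D_1/\beta+D_2\epsilon+o(1)$, with $D_2=D_2(m,D,D_1)$. Choose $\beta$ large, $\epsilon$ small, and then $N_0$ large. ∎

### A.2 Contraction in Finite Circuits

Fix $B,K\ge1$ and $\rho,r\in(0,1)$. A *circuit* of depth $T$ is a finite set $\mathcal V$ partitioned into layers $\mathcal V_0=\{o\},\mathcal V_1,\dots,\mathcal V_T$, together with nonnegative matrices $A_1,\dots,A_q$ indexed by $\mathcal V$. We require $A_j(p,p')=0$ unless $p'$ is in the layer following that of $p$. Put $I=\mathcal V\setminus\mathcal V_T$.

For $f:\mathcal V\to[0,\infty)$, define pointwise

$$\mathcal Ff=\Big(\sum_j(A_jf)^2\Big)^{1/2}.$$

This map is monotone, subadditive and positively homogeneous. The circuit is *admissible* if $\sum_jA_j$ has row sums at most $B$, and some $\lambda:\mathcal V\to[0,\infty)$ satisfies

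- (C1) $\sum_j(A_j^\top\lambda)_p^2\le\lambda_p^2$ for all $p$;
- (C2) $(\mathcal F^t\mathbf 1_p)(o)\le\lambda_p$ for $p\in\mathcal V_t$;
- (C3) $\sum_{p\in\mathcal V_t}\lambda_p\le K\rho^t$ for $0\le t\le T$.

A *configuration* consists of vectors $x_p,\dot x_p\in\mathbb R^N$ with $|x_p|,|\dot x_p|\le1$ for $p\in\mathcal V$, and vectors $y_p,\dot y_p\in\mathbb R^N$ and $b_p\in\mathcal B$ for $p\in I$, such that

$$x_p=\phi(ry_p+b_p),\qquad\dot x_p=\phi'(ry_p+b_p)\circ\dot y_p\qquad(p\in I).$$

Let $X_p\in\mathbb R^{qN}$ stack $(A_1x)_p,\dots,(A_qx)_p$, and define $\dot X_p$ likewise from $\dot x$. The *defect* is the largest of the numbers $|y_p-WX_p|$ and $|\dot y_p-W\dot X_p|$ over $p\in I$.

**Lemma 2.** *There are $T\ge1$ and $\delta>0$, depending only on $B,K,\rho,L$, with the following property. For every $n$ there are $c,N_0>0$, depending also on $n,q,r,R$, such that for $N\ge N_0$ and $d\le cN$, with probability at least $1-e^{-cN}$:*

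- *$\|W_j\|\le3$ for all $j$;*
- *on every admissible circuit of depth $T$ with at most $n$ nodes, every configuration of defect at most $\delta$ has $|\dot x_o|\le1/2$.*

**Proof.** Set

$$\gamma=\sqrt\rho,\quad M=\frac{64B^2K}{(1-\gamma)^2},\quad\eta=\frac{1-\gamma}{LM},\quad\alpha=\frac{\eta(1-\gamma)}{16},\quad\delta=\frac{\alpha(1-\gamma)}{4K},$$

and choose $T$ with $2K\gamma^T\le\alpha$.

*Step 1: one circuit and one input.* Fix an admissible circuit and the vectors $b_p$. Put $w_p=\gamma^{-t}\lambda_p$ for $p\in\mathcal V_t$. Then $w_p\ge\lambda_p$, and layer $t$ has total weight at most $K\gamma^t$.

Call a configuration *bad* if $|\dot x_o|>1/2$ and $|y_p|,|\dot y_p|\le3B+1$ for all $p\in I$. Each bad configuration gives a pair as in Lemma 1. Its columns are $(X_p,y_p)$ with weight $w_p$ and $(\dot X_p,\dot y_p)$ with weight $\eta w_p$, for $p\in I$. Note that $|X_p|,|\dot X_p|\le B$.

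Take $\tau$ from Lemma 1 with $\zeta=\alpha/4$, and decrease it so that $K\sqrt\tau\le\alpha/8$. Split the bad configurations into a bounded number of cells on which every Gram entry varies by at most $\tau$. Fix a cell, let $\Gamma$ be the Gram matrix of one of its members, and fix $P\in\mathcal P$.

Write $z_p,\dot z_p$ for the columns of $Z$. Write $h_{p,j},\dot h_{p,j}\in\mathbb R^N$ for the $j$-th blocks of the columns of $H$. With $e_p=|y_p-z_p|$ and $\dot e_p=|\dot y_p-\dot z_p|$, the objective on the right of (5) is

$$G=\sum_{p\in I}w_p(e_p+\eta\dot e_p)-\sum_{p\in\mathcal V}\big(\langle x_p,\xi_p\rangle+\langle\dot x_p,\dot\xi_p\rangle\big).$$

Here $\xi_p=\sum_{j,p'}A_j(p',p)h_{p',j}$, and $\dot\xi_p$ is defined likewise from $\dot h$.

Below, $\varepsilon_N$ denotes nonnegative random variables that do not depend on the configuration within the cell. Their means tend to zero uniformly over the circuit, input, cell and $P$. Each such bound follows from the variance of an average of $N$ independent terms.

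*Step 2: the linear terms.* The coordinates of $\xi_p$ are i.i.d. centered Gaussians. Blocks with different $j$ are independent, so by (C1) their variance is at most

$$\sum_j\Big(\sum_{p'}A_j(p',p)w_{p'}\Big)^2\le\gamma^2w_p^2.$$

Similarly, the coordinates of $\dot\xi_p$ have variance at most $\eta^2\gamma^2w_p^2$.

For $p\in I$, put $u_p=\phi(rz_p+b_p)$ and $\dot u_p=\phi'(rz_p+b_p)\circ\dot z_p$. On $\mathcal V_T$, set both to zero. These vectors are independent of $H$, so their inner products with $\xi_p$ and $\dot\xi_p$ are at most $\varepsilon_N$. By Cauchy–Schwarz,

$$\langle x_p,\xi_p\rangle\le\gamma w_p|x_p-u_p|+\varepsilon_N,\qquad\langle\dot x_p,\dot\xi_p\rangle\le\eta\gamma w_p|\dot x_p-\dot u_p|+\varepsilon_N.$$

On $\mathcal V_T$ both distances are at most $1$. On $I$ we have $|x_p-u_p|\le e_p$, and

$$\dot x_p-\dot u_p=\phi'(ry_p+b_p)\circ(\dot y_p-\dot z_p)+\big(\phi'(ry_p+b_p)-\phi'(rz_p+b_p)\big)\circ\dot z_p.$$

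A coordinate $v$ of $\dot z_p$ has variance at most $B^2$, so $\mathbb E[v^2\mathbf 1_{|v|>M}]\le3B^4/M^2$. Splitting the coordinates at level $M$ gives

$$|\dot x_p-\dot u_p|\le\dot e_p+LMe_p+4B^2/M+\varepsilon_N.$$

Substitute these bounds into $G$. The coefficient of $w_pe_p$ is $1-\gamma-\gamma\eta LM\ge0$, so those terms can be dropped:

$$G\ge\eta(1-\gamma)\sum_{p\in I}w_p\dot e_p-\frac{4\eta B^2K}{M(1-\gamma)}-2K\gamma^T-\varepsilon_N\ge\eta(1-\gamma)\sum_{p\in I}w_p\dot e_p-2\alpha-\varepsilon_N. \tag{9}$$

*Step 3: bad configurations have large deviations.* Put $\nu_p=|\dot x_p|$. For $p\in I$,

$$\nu_p\le\dot e_p+|\dot z_p|\le\dot e_p+|\dot X_p|+\sqrt\tau+\varepsilon_N\le\dot e_p+(\mathcal F\nu)_p+\sqrt\tau+\varepsilon_N.$$

Iterate this through the layers, using the properties of $\mathcal F$, (C2) and (C3):

$$\frac12<\nu_o\le\sum_{p\in I}w_p\dot e_p+\frac{K\sqrt\tau}{1-\gamma}+K\rho^T+\varepsilon_N.$$

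Since $K\rho^T\le1/4$, inequality (9) gives $G\ge2\alpha-\alpha/8-\varepsilon_N$ on the whole cell.

By Lemma 1, for large $N$ the infimum over the cell of

$$\sum_{p\in I}w_p\big(|y_p-WX_p|+\eta|\dot y_p-W\dot X_p|\big)$$

has mean at least $3\alpha/2$. This infimum is an $O(N^{-1/2})$-Lipschitz function of $\sqrt N\,W$. It therefore exceeds $\alpha$ except with probability $e^{-c_1N}$. The weights sum to at most $2K/(1-\gamma)$, so every configuration in the cell then has defect greater than $2\delta$.

*Step 4: all circuits and inputs.* There are finitely many layered sets with at most $n$ nodes. For each, choose a finite $\delta/6$-net of the admissible tuples $(A_j)$ in the entrywise $\ell_1$ norm, consisting of admissible tuples. Also choose an $r\delta/2$-net of $\mathcal B$ with at most $(1+4R/(r\delta))^d$ points.

Take a union bound over these choices, their cells, and the events $\|W_j\|>3$. The failure probability is at most

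$$C_1\big(1+4R/(r\delta)\big)^{dn}e^{-c_1N}+qe^{-N/2}.$$

This is at most $e^{-cN}$ if $c$ is small, $d\le cN$ and $N$ is large.

On the remaining event, suppose some configuration has defect at most $\delta$ and $|\dot x_o|>1/2$. Replace $(A_j)$ by its net point, each $b_p$ by its net point $b_p'$, and $y_p$ by $y_p+(b_p-b_p')/r$. The vectors $x_p,\dot x_p$ are unchanged, and the defect is now at most $2\delta\le1$. In particular $|y_p|,|\dot y_p|\le3B+1$, so the new configuration is bad. This contradicts Step 3. ∎

### A.3 Products of Gaussian Matrices

Let $\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_q$ be the creation operators on the full Fock space over $\mathbb C^{2q}$, with vacuum vector $\Omega$. They are isometries with mutually orthogonal ranges. Put $c_j=\alpha_j+\beta_j^*$.

**Lemma 3** (Voiculescu, 1991; Schultz, 2005). *For every fixed noncommutative polynomial $f$, in probability,*

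$$N^{-1}\operatorname{tr}f(W_j,W_j^\top)\to(\Omega,f(c_j,c_j^*)\Omega),\qquad\|f(W_j,W_j^\top)\|\to\|f(c_j,c_j^*)\|.$$

For a word $\mathbf j\in[q]^t$, write $W_{\mathbf j}=W_{j_1}\cdots W_{j_t}$, and define $c_{\mathbf j}$ likewise.

**Lemma 4.** *Fix $t\ge1$. For $\mathbf i,\mathbf j\in[q]^t$, we have $N^{-1}\operatorname{tr}W_{\mathbf i}W_{\mathbf j}^\top\to\mathbf 1_{\mathbf i=\mathbf j}$ in probability. With probability tending to one, $\max_{\mathbf j}\|W_{\mathbf j}\|\le t+2$ and, if $q\ge2$,*

$$S_t:=q^{-t}\sum_{\mathbf j\in[q]^t}W_{\mathbf j}W_{\mathbf j}^\top\succeq\tfrac12(64q)^{-2}I.$$

**Proof.** Since $\alpha_i^*\beta_j=0$,

$$c_{\mathbf j}^*=\sum_{k=0}^t\beta_{j_t}\cdots\beta_{j_{k+1}}\alpha_{j_k}^*\cdots\alpha_{j_1}^*.$$

So $\|c_{\mathbf j}\|\le t+1$, and the vectors $c_{\mathbf j}^*\Omega$ are orthonormal. Lemma 3 gives the first two claims.

For the third, let $n_t(v)=q^{-t}\sum_{\mathbf j}\|c_{\mathbf j}^*v\|$. Apply the contraction $\beta_{j_1}^*\cdots\beta_{j_t}^*$ to $c_{\mathbf j}^*v$ and average over $\mathbf j$. The result is $v+\sigma_t^*v$, where

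$$\sigma_t=\sum_{k=1}^tq^{-k}\sum_{\mathbf j\in[q]^k}\alpha_{j_1}\cdots\alpha_{j_k}\beta_{j_k}\cdots\beta_{j_1}.$$

The products in this sum are isometries with orthogonal ranges, so $\|\sigma_t\|^2=\sum_{k=1}^tq^{-k}\le1$. Also $\sigma_t^*\beta_j=0$. Hence, for $v\ne0$ and every $j$,

$$n_t(v)\ge\|v\|-\big(\|v\|^2-\|\beta_j^*v\|^2\big)^{1/2}\ge\frac{\|\beta_j^*v\|^2}{2\|v\|}.$$

This also holds for $t=0$.

For a unit vector $u$, the vector $q^{-1}\sum_j\beta_j^*c_j^*u=u+\sigma_1^*u$ has norm at least $1-q^{-1/2}>1/4$. So some $v=c_j^*u$ has $\|\beta_j^*v\|\ge1/4$ and $\|v\|\le2$. Therefore $n_t(u)\ge n_{t-1}(v)/q\ge1/(64q)$.

By Cauchy–Schwarz, $q^{-t}\sum_{\mathbf j}c_{\mathbf j}c_{\mathbf j}^*\succeq(64q)^{-2}$. Applying Lemma 3 to $(t+2)^2I-S_t$ completes the proof. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

**Part (a).** Choose $\rho\in(g\kappa/r,1)$ and $K\ge1$ with $(g/r)^t\Lambda_t\le K\rho^t$ for all $t$. Put $B=\max\{1,g\sqrt q/r\}$. Take $T$ from Lemma 2, and work on its event with $n=(T+1)q^T$.

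For a site $o$, form the circuit with layers $\mathcal V_t=\{(t,p):\mu^t(o,p)>0\}$ and

$$A_j\big((t,p),(t+1,\pi_jp)\big)=(g/r)\sqrt{a_j},\qquad\lambda_{(t,p)}=(g/r)^t\sqrt{\mu^t(o,p)}.$$

Its row sums are at most $B$. Each $\pi_j$ is injective, so each column of $A_j$ has at most one nonzero entry. Thus (C1) follows from $\mu^{t+1}=\mu^t\mu$. Each row of $A_j$ also has at most one nonzero entry, so $(\mathcal Ff)^2=(g/r)^2\mu(f^2)$, which gives (C2). Condition (C3) holds by the choice of $K$. The circuit is admissible.

Fix an input sequence and two initial states. Start the network at a point of the segment joining them, and let $x_t$ be its trajectory. Let $v_t$ be the derivative of $x_t$ along the segment. It exists at each site, since that site depends on finitely many initial values. The rescaled derivative $u_t=r^{-t}v_t$ satisfies

$$u_{t+1}=\phi'(g\mathcal Wx_t+b_{t+1})\circ(g/r)\mathcal Wu_t.$$

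Summing the norms over the taps gives $\|u_{t+1}\|_\infty\le3B\|u_t\|_\infty$.

For $s\ge T$, put $m_s=\max_{s-T\le t\le s}\|u_t\|_\infty$. If $m_s>0$, assign to the node $(t,p)$ the vectors

$$x=x_{s-t}(p),\qquad\dot x=u_{s-t}(p)/m_s,$$

and, when $t<T$,

$$b=b_{s-t}(p),\qquad y=(g/r)(\mathcal Wx_{s-t-1})(p),\qquad\dot y=(g/r)(\mathcal Wu_{s-t-1})(p)/m_s.$$

This configuration has defect zero, so Lemma 2 gives $|u_s(o)|\le m_s/2$. As $o$ was arbitrary,

$$\|u_s\|_\infty\le m_s/2\qquad\text{for all }s\ge T. \tag{10}$$

Thus no time $s\ge T$ sets a new maximum, and $\sup_s\|u_s\|_\infty\le(3B)^T\|u_0\|_\infty$. Integrating along the segment gives $\mathrm{Lip}_t\le(3B)^Tr^t$.

**Part (b).** Take zero input, so that the zero state is an equilibrium. The derivative of $x_t(o)$ with respect to $x_0(p)$ at this state is $g^tJ_p$, where

$$J_p=\sum_{\mathbf j:\ \pi_{j_t}\cdots\pi_{j_1}o=p}\sqrt{a_{j_1}\cdots a_{j_t}}\;W_{\mathbf j}.$$

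Let $v\in\mathbb R^N$ be an independent standard Gaussian vector. By Lemma 4, $\|J_p\|$ is bounded in probability and $N^{-1}\operatorname{tr}J_pJ_p^\top\to\mu^t(o,p)$. Hence $|J_p^\top v|^2\to\mu^t(o,p)$ and $|v|\to1$ in probability.

At each of the finitely many sites with $\mu^t(o,p)>0$, perturb the zero state in the direction $J_p^\top v/|J_p^\top v|$. Taking the inner product of the response with $v$ gives

$$\mathrm{Lip}_t\ge\frac{g^t}{|v|}\sum_p|J_p^\top v|\ \longrightarrow\ g^t\sum_p\sqrt{\mu^t(o,p)}.$$

Choose $o$ to nearly attain $\Lambda_t$, and use $\Lambda_t\ge\kappa^t$.

Finally, if $g\kappa\ge1$, then for any $C$ and $r<1$ some fixed $t$ has $Cr^t<\frac12(g\kappa)^t$. Part (b) then excludes stability. The same argument excludes every rate $r<g\kappa$. ∎

### B.2 Proof of Theorem 2

Since $g\sqrt q>1$, we can fix $T$ with

$$2(64q)^2(T+2)(g\sqrt q)^{-T}\le\tfrac12.$$

Work on the event of Lemma 4 for $t=T$. Let $G$ map the states at depth $T$ to the state at the root, by applying the equilibrium equation with zero input level by level. The map $G$ is continuously differentiable, $G(0)=0$, and its derivative at zero is

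$$(x_{\mathbf j})\mapsto(g/\sqrt q)^T\sum_{\mathbf j}W_{\mathbf j}x_{\mathbf j}.$$

This derivative has the right inverse $\mathcal R$ defined by

$$(\mathcal Ry)_{\mathbf j}=(g\sqrt q)^{-T}W_{\mathbf j}^\top S_T^{-1}y,$$

and $|(\mathcal Ry)_{\mathbf j}|\le|y|/2$ for every $\mathbf j$.

The map $y\mapsto G(\mathcal Ry)$ has derivative $I$ at zero. By the inverse function theorem, there is a ball $\mathcal U\subset[-1,1]^N$ centered at zero such that each $y\in\mathcal U$ equals $G(\mathcal Ry')$ for some $y'$ with $|y'|\le2|y|$. Every component of $\mathcal Ry'$ lies in $\mathcal U$.

Place any $y\in\mathcal U$ at the root, place $\mathcal Ry'$ at depth $T$, and fill in the intermediate levels. Repeat below each node at depth $T$, then $2T$, and so on. The resulting state satisfies the equilibrium equation at every site. ∎

### B.3 Proof of Theorem 3

**Upper bound.** Put $\bar A=(g/r)A$ and choose $\rho\in(g\kappa/r,1)$. Define

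$$\psi=\sum_{t\ge0}\rho^{-t}\bar A^t\mathbf 1,\qquad K=\sum_{t\ge0}\Big(\frac g{r\rho}\Big)^t\Lambda_t<\infty.$$

Then $1\le\psi\le K$ and $\bar A\psi\le\rho\psi$. In particular, $\bar A$ has row sums at most $K$.

Take $T,\delta$ from Lemma 2 with $q=1$ and $B=K$. They do not depend on the number of nodes. We may therefore choose an integer $\ell$ with $3K\sqrt{2/\ell}\le\delta$, and work on the event of Lemma 2 with $n=(T+1)\ell^T$.

Define $x_t,u_t,m_s$ as in Section B.1, and fix $o$ and $s\ge T$ with $m_s>0$. We reduce the degrees by Maurey's sampling argument (Pisier, 1981). We build a tree of depth $T$ whose nodes are labeled by sites, with root label $o$. A node at depth $t$ with label $p$ carries the vectors assigned to $(t,p)$ in Section B.1.

Consider such a node with $t<T$. If $(\bar A\psi)(p)=0$, it has no children and contributes no defect. Otherwise, draw $\ell$ child labels independently, choosing $p'$ with probability $\bar A(p,p')\psi(p')/(\bar A\psi)(p)$. Give the edge to a child labeled $p'$ the weight

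$$\frac{(\bar A\psi)(p)}{\ell\,\psi(p')}\le\frac K\ell.$$

The weighted sum of the children's vectors $x$ is an unbiased estimate of $(\bar Ax_{s-t-1})(p)$, with mean squared error at most $K^2/\ell$. The same holds for their vectors $\dot x$ and $(\bar Au_{s-t-1})(p)/m_s$. Fix an outcome in which both errors are at most $K\sqrt{2/\ell}$. Since $\|W\|\le3$, the resulting configuration has defect at most $\delta$.

The row sums of this tree are at most $K$. Let $\lambda$ be the product of the edge weights along the path from the root. Conditions (C1) and (C2) hold because the circuit is a tree and $q=1$.

At a node labeled $p$, the weighted sum of $\psi$ over the children equals $(\bar A\psi)(p)\le\rho\psi(p)$. Hence

$$\sum_{\mathcal V_t}\lambda\le\sum_{\mathcal V_t}\lambda\psi\le\rho^t\psi(o)\le K\rho^t,$$

which is (C3).

Lemma 2 holds for all admissible circuits at once, so it applies although this tree depends on $W$. It yields (10), and $\mathrm{Lip}_t\le(3K)^Tr^t$ follows as before.

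**Lower bound.** Linearize at the zero state with zero input, and perturb all sites in the same direction. With $\varrho(W)$ the spectral radius of $W$, this gives, for every $t$,

$$\mathrm{Lip}_t\ge g^t\Lambda_t\|W^t\|\ge\big(g\kappa\,\varrho(W)\big)^t.$$

By the circular law, $\varrho(W)\ge1-o(1)$ in probability. This proves the analogue of Theorem 1(b), as well as exponential growth when $g\kappa>1$. ∎
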